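# Invariant Causal Prediction from Short Conjunctions: Rational Degree and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule-based learners see their data through counts: how many examples of each class, in each environment, satisfy a conjunction of rules. Invariant Causal Set Covering Machines use such counts to find the $d$ causal parents of a label, and their final test involves all $d$ parents at once. We ask how long the conjunctions need to be. For binary features and generic environments, we show that the length needed to certify the parent set is exactly the *rational degree* of the label mechanism, provided some feature is neither a parent nor a descendant. This is $d$ for a conjunction of noiseless rules, but only $\lceil d/2\rceil$ when every rule can fire by mistake. We then determine the exact trade-off between length and number of environments for every rationally parametrized family of mechanisms that is closed under negating features. For arbitrary mechanisms and $m$ environments, length $k$ generically identifies the parents if and only if $\Pr[\mathrm{Bin}(d,\tfrac12)\le k]>\frac{m+1}{2m}$. Little more than half of the parents ever need to be observed together, although no independence test of that order is informative.

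## 1 Introduction

Studies that search for the causes of a disease often cannot pool individual records. Each site instead releases small contingency tables that cross the outcome with a few features. Larger tables are more numerous and disclose more about the participants. It is therefore useful to know how large the tables must be before they separate the causes of the outcome from its consequences.

Rule-based learning is a natural place to ask, since it already works from such tables. The Invariant Causal Set Covering Machine (ICSCM) of Godon et al. (2023) grows a conjunction one rule at a time and checks in every leaf that the label is independent of the environment. Its first tests use very short conjunctions, but its stopping test uses a conjunction of all the parents. Its model also allows each rule to be noisy, in which case no short leaf need be invariant. Both facts suggest that the $d$ parents must eventually be observed together.

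In this work, we show that they usually need not be, and we find the exact requirement. An invariant leaf is a special case of a polynomial identity $pf=q$ satisfied by the mechanism $f$. Other identities of this kind tie together tables on *different* sets of features.

**Contributions:**

1. We show that the length needed to certify the parents is the rational degree $r$ of the mechanism. Three environments suffice at length $2r$, and between $r$ and $2r$ our bound is within one environment of optimal for large $d$ (Theorem 3.3, Section 4). With more environments, the parents are found in time $n^{O(r)}$ among $n$ features, whatever $d$ is (Proposition 3.4).
2. We prove a necessary and sufficient condition for generic identifiability within a family of mechanisms, for every length and every number of environments (Theorem 3.5).
3. We evaluate both criteria for noisy conjunctions, and the second for logistic, rational and arbitrary mechanisms (Proposition 3.2, Section 4).

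## 2 Background and Related Work

### 2.1 Problem setting

The features $X\in\{0,1\}^n$ and the label $Y\in\{0,1\}$ have law $P_e$ in environment $e\in[m]$.

**Assumption 2.1** (Invariance). There are a partition $[n]=N\cup D$ and a *mechanism* $f:\{0,1\}^N\to(0,1)$ such that
$$P_e(x,y)=\mu_e(x_N)\,f(x_N)^y\big(1-f(x_N)\big)^{1-y}\,\kappa_e(x_D\mid x_N,y),$$
where the distributions $\mu_e$ and conditional distributions $\kappa_e$ are strictly positive.

The set $D$ holds the descendants of $Y$. The *parents* $A\subseteq N$ are the coordinates on which $f$ depends, and $d=|A|$. The learner does not know the *model* $(D,f)$. We impose no graph on the features.

**Assumption 2.2** (Generic environments). The tuple $(\mu_e,\kappa_e)_{e\in[m]}$ is drawn from a positive density.

This assumption takes the place of faithfulness. The words "almost surely" (a.s.) refer to it.

The *$k$-tables* are the probabilities $P_e(X_S=x_S,Y=y)$ with $|S|\le k$. They are the population frequencies of all conjunctions of length at most $k$.

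**Goal:** Determine the pairs $(k,m)$ for which the $k$-tables reveal $A$.

Let $\mathcal P_k(S)$ be the space of functions given by polynomials of degree at most $k$ in $x_S$. We omit $S$ when it is clear. For $|S|=d$, its dimension is $B_d(k)=\sum_{i\le k}\binom di$. Knowing the $k$-tables is the same as knowing $\mathbb E_e[p(X)Y-q(X)]$ for all $p,q\in\mathcal P_k([n])$. We write $x^{\oplus j}$ for $x$ with coordinate $j$ flipped.

The laws allowed by a model are the positive elements of mass one in the linear space
$$L(D,f)=\Big\{P:\ \sum_{x_D,\,y}P(x,y)\,\big(y-f(x_N)\big)=0\ \text{ for all }x_N\Big\}.\tag{1}$$
The map $(\mu,\kappa)\mapsto P$ is a diffeomorphism onto this set of laws, so null sets are the same in both descriptions.

### 2.2 Invariant Causal Set Covering Machines

ICSCM extends the Set Covering Machine of Marchand and Shawe-Taylor (2002). It assumes that $Y$ is a noisy version of a conjunction of rules, each with its own independent noise. When rule $i$ reads the binary feature $x_i$, the mechanism is
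$$f(x)=\eta_0+(\eta_1-\eta_0)\prod_{i=1}^d\rho_i(x_i).\tag{2}$$
Here $\eta_0\ne\eta_1$ lie in $(0,1)$, and the nonconstant function $\rho_i$ is the probability that rule $i$ fires. We call a rule *strict* if $\rho_i$ takes the value $0$, and *leaky* otherwise. Noiseless rules are strict.

Theorem 3.1 of Godon et al. conditions on the outputs of the rules. For noisy rules these outputs are hidden, and a learner can condition only on the features.

### 2.3 Invariance and low-order information

Invariant causal prediction (Peters et al., 2016; Heinze-Deml et al., 2018) conditions on a whole candidate parent set. So do its variants with fewer tests (Nguyen and Sabuncu, 2024). The underlying search is NP-hard even for linear models (Gu et al., 2025). Restrictions on the mechanism can identify parents from the joint law in a single environment (Bodik and Chavez-Demoulin, 2023). Linear mechanisms are known to be accessible through low-order moments, as in ecological regression (Goodman, 1953) and the Causal Dantzig (Rothenhäusler et al., 2019).

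Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) characterize what independence tests with small conditioning sets reveal. Our positive results apply in cases where no such independence holds (Proposition 3.1). Budroni et al. (2016) give graphical criteria for when limited marginals fail to distinguish causal structures. A recent preprint (arXiv:2612.47709) rebuilds larger tables from marginal tables reported in batches, whereas we observe population frequencies only. To our knowledge, none of this work determines the table order needed for a nonlinear mechanism.

### 2.4 Rational degree

The *rational degree* $\operatorname{rdeg}(f)$ is the least $k$ such that $f=q/p$ on the cube, with $p,q\in\mathcal P_k$ and $p$ nowhere zero. Irrelevant variables do not affect it, since they can be fixed.

For Boolean functions this is a classical complexity measure (Nisan and Szegedy, 1994; Iyer et al., 2023). Kothari et al. (2026) proved that it is polynomially related to degree, and hence to decision-tree depth. The dimension count that produces identities $pf=q$ of degree about $d/2$ is familiar from algebraic attacks on stream ciphers (Courtois and Meier, 2003). Our contribution is the link with causal identification and the matching impossibility results.

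## 3 Identifying Parents from Short Conjunctions

### 3.1 From leaves to relations

We first record why leaves are not enough.

**Proposition 3.1** (Short leaves). *Suppose that $f(x)\ne f(x^{\oplus j})$ for all $x$, and let $j\notin S$. Then the $m$ laws of $(X_S,Y)$ have a joint density on the product of $m$ probability simplices.*

*Proof.* For every $x$, the space $L(D,f)$ contains the measure with mass $1-f(x)$ at $(x,0)$ and mass $f(x)$ at $(x,1)$. The measures for $x$ and $x^{\oplus j}$ have linearly independent marginals on the two points $(x_S,0)$ and $(x_S,1)$. Marginalization therefore maps $L(D,f)$ onto all signed measures on $\{0,1\}^S\times\{0,1\}$. It restricts to a surjective affine map between the measures of mass one, and such a map preserves absolute continuity. ∎

In a conjunction of leaky rules, every parent satisfies the hypothesis. So a.s. no leaf of length less than $d$ is invariant, and no nontrivial independence statement holds among the environment, the label and fewer than $d$ features.

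We use the following objects instead. A *relation* is a pair $(p,q)$ of functions with $pf=q$. Put
$$V_k(f)=\{p\in\mathcal P_k:\ pf\in\mathcal P_k\}.$$
Thus $\operatorname{rdeg}(f)\le k$ exactly when $V_k(f)$ contains a nowhere-zero function. Two facts connect relations with tables.

- **(R1)** A relation that involves only $x_N$ satisfies $\mathbb E_e[pY-q]=0$ in every environment. This follows by conditioning on $X_N$.
- **(R2)** A fixed pair that is not a relation satisfies $\mathbb E_e[pY-q]\neq0$ a.s. Indeed, the expectation is a polynomial in $(\mu_e,\kappa_e)$. It tends to $p(x)f(x)-q(x)$ as the features concentrate at $x$, so it is not identically zero.

A negative leaf $x_i=0$ of a noiseless conjunction is the relation $p=1-x_i$, $q=\eta_0p$. Leaky conjunctions have different relations. With $\rho_I=\prod_{i\in I}\rho_i$, they satisfy
$$\mathbb E_e\!\left[\frac{Y-\eta_0}{\rho_{[d]\setminus I}(X)}\right]=(\eta_1-\eta_0)\,\mathbb E_e[\rho_I(X)].$$
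For $|I|=d/2$, each side reads only half of the parents.

**Proposition 3.2** (Conjunctions). *If $c$ of the $d$ rules in (2) are strict, then $\operatorname{rdeg}(f)=\max\{c,\lceil d/2\rceil\}$. If $c=0$, then on $\{0,1\}^d$,*
$$\dim V_k(f)=\max\{0,\ 2B_d(k)-2^d\}.\tag{3}$$

*Proof.* Let $Z$ be the set of strict rules and $Q=\rho_{[d]}$. Then $V_k(f)=V_k(Q)$. Since $\{1,\rho_i\}$ is a basis of the functions of $x_i$, the $\rho_I$ form a basis of all functions, and those with $|I|\le k$ span $\mathcal P_k$.

For leaky $i$, the pair $\{1,1/\rho_i\}$ is also a basis. Hence $\mathcal P_k$ is also spanned by the functions $\rho_{J\cap Z}/\rho_{J\setminus Z}$ with $|J|\le k$. For strict $i$, the square $\rho_i^2$ is a nonzero multiple of $\rho_i$. Multiplication by $Q$ therefore sends $\rho_{J\cap Z}/\rho_{J\setminus Z}$ to a nonzero multiple of $\rho_{[d]\setminus(J\setminus Z)}$. It follows that
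$$Q\mathcal P_k\cap\mathcal P_k=\operatorname{span}\{\rho_I:\ I\supseteq Z,\ d-k\le|I|\le k\}.$$

If $\operatorname{rdeg}(Q)\le k$, this space is nonzero, so $k\ge c$ and $2k\ge d$. Conversely, take $I\supseteq Z$ of size $\max\{c,\lceil d/2\rceil\}$. Then $Q=q/p$ with $q=\rho_I$ and $p=1/\rho_{[d]\setminus I}$, both of degree at most $|I|$.

If $c=0$, multiplication by $Q$ is injective. So $\dim V_k(Q)=\sum_{d-k\le i\le k}\binom di$, which equals (3). ∎

### 3.2 Certifying the parents

A *procedure* is a Borel map that reads the $k$-tables and either returns a set of features or abstains. It is *sound* if, in every model, it a.s. returns $A$ or abstains. A sound procedure thus makes no assumption on the form of $f$.

Algorithm 1 fits a relation on the first $m-1$ environments and checks it on the last.

> **Algorithm 1** (Certification by relations)
>
> **Input:** the $k$-tables of $m$ environments.
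>
> **For** each $S\subseteq[n]$ and $s\in\{0,\dots,k\}$:
> 1. Compute the space $K$ of pairs $(p,q)\in\mathcal P_s(S)^2$ such that $\mathbb E_e[(pY-q)h]=0$ for all $h\in\mathcal P_{k-s}(S)$ and all $e<m$.
> 2. Let $(p_i,q_i)_i$ be its reduced echelon basis. If $K=0$ or the $p_i$ have a common zero, skip to the next $(S,s)$.
> 3. Set $(p,q)=\sum_i\ell^{\,i}(p_i,q_i)$, where $\ell$ is the least positive integer that makes $p$ nowhere zero.
> 4. **If** $\mathbb E_m[pY-q]=0$, **return** the coordinates on which $q/p$ depends.
>
> **Abstain** if nothing was returned.

**Theorem 3.3** (Length equals rational degree). *Let Assumptions 2.1 and 2.2 hold, and let $r=\operatorname{rdeg}(f)$.*

*(i) Algorithm 1 is sound.*

*(ii) Let $k\ge r$ and $t=\min\{k-r,r\}$. If $m\ge1+2B_d(r)/B_d(t)$, then Algorithm 1 a.s. returns $A$. In particular, three environments suffice when $k\ge2r$.*

*(iii) If $k<r$ and $N\ne A$, then for every $m$, every sound procedure a.s. abstains.*

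The proofs in this section use three lemmas from Appendix A. For a space $H$ of functions on a cube and a subset $U$ of the cube, $H|_U$ denotes the space of restrictions to $U$, and $H_U$ denotes the subspace of functions that vanish outside $U$.

*Proof.* **Part (i).** Fix the first $m-1$ environments. They determine the finitely many pairs that can reach step 4. By (R2), a.s. only relations pass that step. For a relation, $q/p=f$, so the output is $A$.

**Part (ii).** Consider the iteration $S=A$, $s=r$, and let $\nu_e$ be the law of $X_A$. The equations of step 1 read
$$\sum_x\nu_e(x)\,g(x)\,h(x)=0,\qquad g=pf-q\in W:=f\mathcal P_r+\mathcal P_r.$$
They include all $h\in\mathcal P_t$. For every $U\subseteq\{0,1\}^A$, Lemma A.2 gives
$$\dim W_U\le\dim W|_U\le2\dim\mathcal P_r|_U\le\frac{2B_d(r)}{B_d(t)}\dim\mathcal P_t|_U\le(m-1)\dim\mathcal P_t|_U .$$
By Lemma A.1(a), the equations a.s. force $g=0$. So $K$ consists exactly of the relations in $\mathcal P_r(A)^2$. One of these has $p$ nowhere zero, so the iteration reaches step 4, which it passes by (R1). The algorithm therefore does not abstain, and part (i) applies.

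**Part (iii).** We change $f$ at one point without changing the tables. Work on the cube $\{0,1\}^N$. Every function in $V_k(f)$ has a zero, and a real vector space is not a finite union of proper subspaces. Hence these functions have a common zero $z$.

Put $f_\varepsilon=f+\varepsilon\mathbf 1_{\{z\}}$ for small $\varepsilon>0$. This mechanism depends on the coordinates in $N\setminus A$, so its parent set is not $A$.

For $p\in V_k(f)$ we have $pf_\varepsilon=pf$, and thus $V_k(f)\subseteq V_k(f_\varepsilon)$. The space $V_k(f_\varepsilon)$ is the kernel of a matrix that is continuous in $\varepsilon$. For small $\varepsilon$ its dimension is at most that of $V_k(f)$, so the two spaces are equal.

Let $\Gamma$ be the linear map from a signed measure to its $k$-tables. By (1), the functional $P\mapsto\sum_{x,y}P(x,y)(p(x)y-q(x))$ vanishes on $L(D,f)$ exactly when
$$p(x)y-q(x)=\lambda(x_N)\big(y-f(x_N)\big)$$
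for some function $\lambda$. For $p,q\in\mathcal P_k([n])$, this means $p\in V_k(f)$ and $q=pf$. These pairs are the same for $f$ and $f_\varepsilon$. Therefore
$$\Gamma L(D,f_\varepsilon)=\Gamma L(D,f)=:\Lambda .$$
Let $O_\varepsilon$ be the set of one-environment tables of the model $(D,f_\varepsilon)$. For small $\varepsilon\ge0$, these sets are open in the same affine space, namely the elements of $\Lambda$ of mass one.

We claim that each point of $O_0$ lies in $O_\varepsilon$ for all small $\varepsilon$. Let $J_\varepsilon$ multiply $P(x,1)$ by $f_\varepsilon/f$ and $P(x,0)$ by $(1-f_\varepsilon)/(1-f)$. It maps $L(D,f)$ into $L(D,f_\varepsilon)$ and tends to the identity. Let $R:\Lambda\to L(D,f)$ be a linear right inverse of $\Gamma$. Then $\Gamma J_\varepsilon R$ tends to the identity of $\Lambda$. Given a law $P$ of the model $(D,f)$, set
$$P_\varepsilon=J_\varepsilon\Big(P+R\,(\Gamma J_\varepsilon R)^{-1}(\Gamma P-\Gamma J_\varepsilon P)\Big).$$
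Then $P_\varepsilon\in L(D,f_\varepsilon)$ and $\Gamma P_\varepsilon=\Gamma P$, so $P_\varepsilon$ has mass one. It tends to $P$, so it is eventually positive. This proves the claim.

Consequently $O_0^m$ is covered by the sets $O_{1/i}^m$, with $i$ ranging over large integers. By soundness in the model $(D,f_{1/i})$, a sound procedure returns $A$ only on a null subset of $O_{1/i}^m$. It therefore returns $A$ only on a null subset of $O_0^m$. Soundness in the model $(D,f)$ now forces it to abstain a.s. ∎

For a noiseless conjunction, $r=d$. So the full length of the ICSCM stopping test is unavoidable in general. Short leaves can exhibit the parents, but they cannot exclude one more leaky rule.

Algorithm 1 enumerates subsets. With more environments, a single linear system is enough.

**Proposition 3.4** (Polynomial time). *Let $m\ge2B_n(k)$. Let $K$ be the space of $(p,q)\in\mathcal P_k([n])^2$ with $\mathbb E_e[pY-q]=0$ for all $e$. Let $\hat A$ be the set of $j$ for which*
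$$q(x)\,p'(x^{\oplus j})-q'(x^{\oplus j})\,p(x)\not\equiv0\tag{4}$$
*for some $(p,q),(p',q')\in K$. Then $\hat A$ is computable in $m\,n^{O(k)}$ arithmetic operations. Almost surely $\hat A\subseteq A$, with equality if $\operatorname{rdeg}(f)\le k$.*

*Proof.* Impose the $m$ equations in turn. While the solution space contains a pair that is not a relation, the next equation a.s. lowers its dimension, by (R2). The initial dimension is $2B_n(k)$, so $K$ a.s. contains only relations.

The left side of (4) then equals $p(x)p'(x^{\oplus j})\big(f(x)-f(x^{\oplus j})\big)$, which vanishes for $j\notin A$. If $\operatorname{rdeg}(f)\le k$, then by (R1), $K$ contains a relation with $p$ nowhere zero. Using it for both pairs detects every $j\in A$.

Finally, (4) is bilinear in the two pairs and has degree at most $2k$. It can be checked by expanding it into multilinear monomials for each pair of basis vectors of $K$. ∎

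### 3.3 The exact threshold for a family of mechanisms

We now let the learner assume a functional form, as ICSCM does. A *family* is a map $w\mapsto f_w\in(0,1)^{\Omega}$, where $\Omega=\{0,1\}^d$ and $d\ge1$. It is given by rational functions without poles on a nonempty open semialgebraic set $\Theta$. We require two properties.

- Each coordinate of $x$ affects some $f_w$.
- The family is *closed under negating features*: for each $i$ there is a diffeomorphism $\sigma_i$ of $\Theta$ with $f_{\sigma_i(w)}(x)=f_w(x^{\oplus i})$.

Let $T_w\subseteq\mathbb R^\Omega$ be the image of the Jacobian of $w\mapsto f_w$. Define
$$\delta=\max_w\dim T_w,\qquad v_k=\min_w\dim V_k(f_w).$$
These count the free parameters and the generic relations of the family.

Fix $n>d$. The family is *identifiable at $(k,m)$* if one procedure returns $A$ for almost all $w$ and almost all environments. This must hold for every $d$-subset $A$ and every $D\subseteq[n]\setminus A$, with mechanism $f_w(x_A)$ and the coordinates of $A$ in increasing order.

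**Theorem 3.5** (Sharp threshold). *A family is identifiable at $(k,m)$ if and only if*
$$m\,v_k>\delta .$$

Each environment supplies $v_k$ equations on $\delta$ unknowns, which makes sufficiency plausible. Necessity is less clear, since the equations could be dependent and leave a testable constraint below the threshold. Closure under negation rules this out.

*Proof.* For $w\in\Theta$ and positive weights $\nu_1,\dots,\nu_m$ on $\Omega$, let
$$\Psi(w,\nu)=\Big(\sum_x\nu_e(x)\,x^I,\ \sum_x\nu_e(x)f_w(x)\,x^I\Big)_{e\in[m],\,|I|\le k},\qquad x^I=\prod_{i\in I}x_i .$$
When the $\nu_e$ are probability vectors, $\Psi$ encodes the $k$-tables of the parents and the label.

Any linear functional of $\Psi$ has the form $\sum_{e,x}\nu_e(x)(p_ef_w-q_e)(x)$ with $p_e,q_e\in\mathcal P_k$. Its derivative in $\nu$ vanishes exactly when $q_e=p_ef_w$ for all $e$. Taking also the derivative in $w$, we find that the corank of the Jacobian of $\Psi$ is the dimension of
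$$\Big\{(p_1,\dots,p_m)\in V_k(f_w)^m:\ \sum_{e,x}\nu_e(x)p_e(x)\tau(x)=0\ \text{ for all }\tau\in T_w\Big\}.\tag{5}$$

**Case 1: Suppose that $mv_k>\delta$.** The space (5) is nonzero at every $(w,\nu)$. By Sard's theorem, the image of $\Psi$ is null. Let $\mathcal C$ be the part of the image obtained from probability vectors. The whole image arises from $\mathcal C$ by rescaling each environment, so $\mathcal C$ is null among tables of mass one. It is semialgebraic, so its closure $\overline{\mathcal C}$ is null too.

The procedure returns the first $d$-subset $S$ whose $k$-tables with $Y$ lie in $\overline{\mathcal C}$. The set $A$ qualifies. Any other $S$ omits some $j\in A$. By the two properties of a family, no function $w\mapsto f_w(x)-f_w(x^{\oplus j})$ is identically zero. So Proposition 3.1 applies for almost every $w$. The tables of $S$ then have a density, and a.s. avoid $\overline{\mathcal C}$.

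**Case 2: Suppose that $mv_k\le\delta$.** We first find a point where $\Psi$ is a submersion. Choose $w$ that minimizes $\dim V_k(f_w)_U$ and maximizes $\dim T_w|_U$ for all $U\subseteq\Omega$ at once. Almost every $w$ does so, since these dimensions are determined by ranks of matrices of rational functions.

Replacing $w$ by $\sigma_i(w)$ flips coordinate $i$ in both $V_k(f_w)$ and $T_w$. The extremal dimensions are therefore unchanged when $U$ is translated. Since $\dim H|_U=\dim H-\dim H_{\Omega\setminus U}$, both spaces satisfy the hypothesis of Lemma A.3. That lemma gives
$$m\dim V_k(f_w)_U\ \le\ m v_k\frac{|U|}{2^d}\ \le\ \delta\,\frac{|U|}{2^d}\ \le\ \dim T_w|_U .$$
By Lemma A.1(b), there are positive probability vectors $\nu_e$ for which (5) is zero. Hence $\Psi$ is a submersion at $(w,\nu)$.

Next, take $A=[d]$ and $D=[n]\setminus A$, and define $P_e^*$ as follows. Draw $X_A\sim\nu_e$ and draw $Y$ according to $f_w$. Let $X_{d+1}$ be a conditionally independent copy of $X_d$ given $(X_1,\dots,X_{d-1},Y)$. Let the other features be independent fair coins. This law is strictly positive and symmetric in $X_d$ and $X_{d+1}$.

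The map from $(w,\nu,\kappa)$ to the $k$-tables of all $n$ features is a submersion at this point, onto the tables of mass one. To see this, use the coordinates $\mathbb E_e[\chi_I(X)\mathbf 1\{Y=b\}]$, where $\chi_I=\prod_{i\in I}(2x_i-1)$ and $|I|\le k$. The coordinates with $I\subseteq A$ move freely because $\Psi$ is a submersion. For $I\not\subseteq A$, add a small multiple of $\chi_I(x)\mathbf 1\{y=b\}$ to $P_e^*$. This preserves the law of $(X_A,Y)$, so it changes only $\kappa_e$, and it moves exactly one coordinate.

By symmetry, the model with parents $A'=[d-1]\cup\{d+1\}$ produces the same tables and is also a submersion there. So these tables have a neighbourhood $O$ in which every set of positive measure has a preimage of positive measure in both models. No procedure can return both $A$ and $A'$ almost everywhere on $O$. Every procedure therefore fails on a set of positive measure in one of the two models. ∎

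## 4 Worked Examples

We now evaluate the threshold. All values in this section come from exact formulas.

**Corollary 4.1.** *The families below have the stated values of $\delta$ and $v_k$. In the last row, $1\le r\le k$ and $d\ge2k+r$.*

| Family | $\delta$ | $v_k$ |
|---|---|---|
| Leaky conjunctions ($d\ge2$) | $d+2$ | $(2B_d(k)-2^d)_+$ |
| Logistic regression | $d+1$ | $(2B_d(k)-2^d)_+$ |
| All mechanisms | $2^d$ | $(2B_d(k)-2^d)_+$ |
| Ratios $q/p$ with $p,q\in\mathcal P_r$ and $0<q<p$ | $2B_d(r)-1$ | $B_d(k-r)$ |

*Proof.* **Leaky conjunctions.** The parameters $\eta_0\neq\eta_1$, $\rho_i(0)$ and $\rho_i(1)$ range over $(0,1)$. Negating $x_i$ swaps $\rho_i(0)$ and $\rho_i(1)$. At a generic point, $T_w$ has the basis $1$, $\rho_{[d]}$ and $\rho_{[d]\setminus\{i\}}$ for $i\in[d]$. Equation (3) gives $v_k$.

**Logistic regression.** Write $f=Q/(1+Q)$, where $Q=w_0\prod_iw_i^{x_i}$ and all $w_i>0$. Negating $x_i$ sends $(w_0,w_i)$ to $(w_0w_i,1/w_i)$. The log-odds range over $\mathcal P_1$, so $\delta=d+1$. The identity $pf=q$ is equivalent to $(p-q)Q=q$. Hence $\dim V_k(f)=\dim V_k(Q)$, which is generically given by (3).

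**All mechanisms.** The space $V_k(f)$ is the kernel of a linear map $\mathcal P_k\to\mathbb R^\Omega/\mathcal P_k$. Its dimension is thus at least (3), and leaky conjunctions attain this value.

**Ratios.** Negation acts linearly on $(p,q)$. For $r\le j\le k$, we always have $V_j(q/p)\supseteq p\,\mathcal P_{j-r}$. We show that equality holds for $p=1$ and $q=\frac12+\varepsilon\sum_{|I|=r}x^I$, with $\varepsilon>0$ small.

Let $g\neq0$ have degree $i\le k$. The coefficients of $gq$ in degree $i+r$ are obtained from those of $g$ in degree $i$ by applying $\varepsilon$ times the inclusion matrix of $i$-subsets in $(i+r)$-subsets of $[d]$. This matrix has rank $\binom di$ when $2i+r\le d$ (Gottlieb, 1966). So $gq$ has degree $i+r$, which proves the equality.

Thus $v_k=B_d(k-r)$ and $v_r=1$. The Jacobian $(\dot p,\dot q)\mapsto(\dot q-f\dot p)/p$ has kernel isomorphic to $V_r(f)$, so $\delta=2B_d(r)-1$. ∎

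**Arbitrary mechanisms:** The condition of Theorem 3.5 becomes
$$2^{-d}B_d(k)>\frac{m+1}{2m}.$$
At $k=d$ it says $m\ge2$, as in classical invariant causal prediction. With two environments, the central limit theorem shows that the least length is $d/2+(\beta+o(1))\sqrt d$. Here $\beta\approx0.337$ is half the upper quartile of the standard normal law. Length $\lceil d/2\rceil$ needs $\Theta(\sqrt d)$ environments, and no number of environments allows a shorter length.

**Leaky conjunctions:** For $d\ge5$ we have $v_{\lceil d/2\rceil}\ge\binom d2>d+2$. A single environment then suffices at length $\lceil d/2\rceil$, while no number of environments suffices below it. The same holds for logistic regression.

*Table 1. Least length that identifies $d$ parents. A dash means that no length does.*

| Family | $m$ | $d=2$ | $d=3$ | $d=4$ | $d=10$ | $d=20$ |
|---|---|---|---|---|---|---|
| Leaky conjunctions | 1 | – | 2 | 3 | 5 | 10 |
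| Leaky conjunctions | 2 | 2 | 2 | 2 | 5 | 10 |
| All mechanisms | 2 | 2 | 2 | 3 | 6 | 12 |
| All mechanisms | 3 | 1 | 2 | 2 | 6 | 11 |

**Optimality of Algorithm 1:** Let $1\le r\le k\le2r$ and $d\ge2k+r$. The family of ratios is identifiable exactly when $m\ge2B_d(r)/B_d(k-r)$. Theorem 3.3(ii) uses one more environment. In exchange, it covers every mechanism of rational degree $r$ and needs no knowledge of $r$ or $d$.

## 5 Conclusion

We determined how long conjunctions must be for their frequencies to reveal causal parents. Without a functional form, the answer is the rational degree of the mechanism. Within a family closed under negating features, it is the least $k$ with $mv_k>\delta$. Leaky rules destroy the short invariant leaves that ICSCM relies on, yet they halve the required length.

These results concern binary features and generic environments. The lower bounds allow arbitrary dependence among the features, so a sparse graph could make shorter conjunctions sufficient. Quantitative margins, and the case $N=A$ of Theorem 3.3(iii), are left for future work.

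## References

- Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20.
- Bodik, J. and Chavez-Demoulin, V. (2023). Structural restrictions in local causal discovery: identifying direct causes of a target variable. arXiv:2307.16048.
- Budroni, C., Miklin, N., and Chaves, R. (2016). Indistinguishability of causal relations from limited marginals. arXiv:1607.08540.
- *Causal discovery from batched marginal tables: information loss, sharp thresholds and finite-sample recovery.* arXiv:2612.47709.
- Courtois, N. and Meier, W. (2003). Algebraic attacks on stream ciphers with linear feedback. *EUROCRYPT*.
- Godon, T., Bauvin, B., Germain, P., Corbeil, J., and Drouin, A. (2023). Invariant Causal Set Covering Machines. arXiv:2306.04777.
- Goodman, L. (1953). Ecological regressions and behavior of individuals. *Amer. Sociol. Rev.* 18.
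- Gottlieb, D. (1966). A certain class of incidence matrices. *Proc. Amer. Math. Soc.* 17.
- Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
- Heinze-Deml, C., Peters, J., and Meinshausen, N. (2018). Invariant causal prediction for nonlinear models. *J. Causal Inference* 6.
- Iyer, V., Jain, S., Kothari, R., Kovacs-Deak, M., Kumar, V., Schaeffer, L., Wang, D., and Whitmeyer, M. (2023). On the rational degree of Boolean functions and applications. arXiv:2310.08004.
- Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028.
- Kothari, R., Kovacs-Deak, M., Wang, D., and Yang, R. Z. (2026). Rational degree is polynomially related to degree. arXiv:2601.08727.
- Marchand, M. and Shawe-Taylor, J. (2002). The Set Covering Machine. *JMLR* 3.
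- Nguyen, M. and Sabuncu, M. (2024). Efficient identification of direct causal parents via invariance and minimum error testing. arXiv:2409.12797.
- Nie, Z. and Wang, A. (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory A* 134.
- Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.
- Peters, J., Bühlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B* 78.
- Rothenhäusler, D., Bühlmann, P., and Meinshausen, N. (2019). Causal Dantzig. *Ann. Statist.* 47.
- Wienöbst, M. and Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. arXiv:2010.02675.

# Supplementary Material

## A Counting Lemmas

Throughout, $W$ and $H$ are spaces of real functions on $\Omega=\{0,1\}^d$, and $\langle g,h\rangle_e=\sum_x\nu_e(x)g(x)h(x)$.

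The three techniques are known. Lemma A.1 is an incidence count of the kind used in phase retrieval (Balan et al., 2006). Lemma A.2 is a version of the Hilbert-function inequality of Nie and Wang (2015). Lemma A.3 is the usual averaging argument for codes and matroids with transitive symmetry.

**Lemma A.1** (Generic weights). *The following hold for almost all probability vectors $\nu_1,\dots,\nu_m$.*

*(a) Suppose that $\dim W_U\le m\dim H|_U$ for all $U\subseteq\Omega$. If $g\in W$ satisfies $\langle g,h\rangle_e=0$ for all $e$ and all $h\in H$, then $g=0$.*

*(b) Suppose that $m\dim W_U\le\dim H|_U$ for all $U\subseteq\Omega$. If $g_1,\dots,g_m\in W$ satisfy $\sum_e\langle g_e,h\rangle_e=0$ for all $h\in H$, then all $g_e=0$.*

*Proof.* Let $\nu$ first range over $\mathbb R^{m2^d}$, and fix a nonempty $U$. In (a), a *candidate* is a unit vector $g\in W$ with support exactly $U$. In (b), it is a unit vector $(g_e)_e\in W^m$ whose supports have union exactly $U$. The candidates form an open subset of a sphere of dimension $a-1$, where $a=\dim W_U$ in (a) and $a=m\dim W_U$ in (b).

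The maps $h\mapsto gh$ and $h\mapsto(g_eh)_e$ on $H$ have rank $\dim H|_U$. So each candidate imposes exactly $b$ independent linear equations on $\nu$, where $b=m\dim H|_U$ in (a) and $b=\dim H|_U$ in (b).

The pairs consisting of a candidate and a solution $\nu$ thus form a vector bundle of total dimension $a-1+m2^d-b$. Since $a\le b$, this is less than $m2^d$, and the projection to $\nu$ is null. Take the union over $U$. The exceptional set is invariant under positive rescaling of each $\nu_e$, so it is also null among probability vectors. ∎

**Lemma A.2** (Restrictions of polynomials). *For $U\subseteq\Omega$ and $0\le t\le r\le d$,*
$$\frac{\dim\mathcal P_r|_U}{B_d(r)}\le\frac{\dim\mathcal P_t|_U}{B_d(t)}.$$

*Proof.* Fix a monomial order that refines degree. Call a monomial *standard* if its restriction to $U$ is not a linear combination of restrictions of smaller monomials. Divisors of standard monomials are standard, and standard monomials are square-free because $x_i^2=x_i$. Those of degree at most $j$ form a basis of $\mathcal P_j|_U$.

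Let $s_i$ be the number of standard monomials of degree $i$. Counting divisibility pairs gives $(i+1)s_{i+1}\le(d-i)s_i$, so $s_i/\binom di$ is nonincreasing. Its average over $i\le j$ with weights $\binom di$ is $\dim\mathcal P_j|_U/B_d(j)$, which is therefore nonincreasing in $j$. ∎

**Lemma A.3** (Averaging). *Suppose that $\dim H|_U=\dim H|_{U\oplus a}$ for all $U\subseteq\Omega$ and $a\in\Omega$. Then for all $U$,*
$$\dim H_U\le\frac{|U|}{2^d}\dim H\le\dim H|_U .$$

*Proof.* Choose a set $J$ of $\dim H$ points whose evaluation functionals on $H$ are independent. By hypothesis, every translate of $J$ has the same property. Hence $\dim H|_U\ge|U\cap(J\oplus a)|$ for all $a$, and averaging over $a$ gives the right inequality. Applying it to $\Omega\setminus U$ gives the left one, since $\dim H_U=\dim H-\dim H|_{\Omega\setminus U}$. ∎

## B Robustness to Sampling Error

The procedure of Theorem 3.5 has a consistent sample version. Suppose that $mv_k>\delta$, and represent the tables by the moments $\mathbb E_e[X^I]$ and $\mathbb E_e[YX^I]$. Let $\gamma$ be the least $\ell_\infty$ distance from $\overline{\mathcal C}$ to the tables of a $d$-subset $S\ne A$. Case 1 of the proof shows that $\gamma>0$ for almost all parameters.

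Given $M$ independent observations per environment, return the $d$-subset whose empirical tables are nearest to $\overline{\mathcal C}$. Suppose that
$$M\ge\frac{2}{\gamma^{2}}\,\ln\frac{4mB_n(k)}{\alpha}.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all $2mB_n(k)$ empirical moments have error less than $\gamma/2$. The set $A$ is then at distance less than $\gamma/2$, and every other subset is at distance more than $\gamma/2$. So the output is $A$.

We prove no lower bound on $\gamma$, which may be very small when $d$ is large.
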